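# Cross-Validation Finds the Variation Norm: The Exact Loss of HAL-MLE Log-Spline Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The highly adaptive lasso maximum likelihood estimator (HAL-MLE) of Hou, Zhao, Li and van der Laan (2026) fits a log-density by splines of order $k$ with knots at the observations, under a bound $M$ on the sectional variation norm. We ask whether the cross-validated bound estimates the norm $M_0$ of the true log-density, and show that it does. We prove three results for every $k\ge0$ and every log-density of finite norm, with no further smoothness assumption. (i) We find the Kullback–Leibler loss of the HAL-MLE with its exact constant, uniformly over bounded $M$. The constant is strictly increasing for $M\ge M_0$. (ii) For such $M$, the loss is to first order $(2k+1)/(2k+3)$ times the average in-sample log-likelihood gain over the truth, so the price of undersmoothing is observable. (iii) The $V$-fold cross-validated bound converges in probability to $M_0$. The loss of the refitted estimator, multiplied by $n^{(2k+2)/(2k+3)}$, converges to $C_k\int\{p_0\,(f_0^{(k+1)})^2\}^{1/(2k+3)}$, where $p_0\propto e^{f_0}$ is the true density and $C_k$ is universal.

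## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $p_0\propto e^{f_0}$ on $[0,1]$. Hou et al. (2026) estimate $f_0$ by a spline of order $k$ with knots at the observations, maximizing the likelihood subject to a bound $M$ on the sectional variation norm (SVN). Their HAL-MLE combines the log-spline link of Kooperberg and Stone (1992) with the Highly Adaptive Lasso of van der Laan (2017). They choose $M$ by cross-validation, and remark in their section on optimization that the chosen value ought to reflect the size of the true SVN $M_0$. We ask whether this holds literally: does $M_{cv}$ converge to $M_0$?

Rates of convergence do not decide the question. Every fixed $M\ge M_0$ gives a loss of order at most $n^{-(2k+2)/(2k+3)}$, the rate familiar from total variation (TV) methods in regression and density estimation (Mammen and van de Geer, 1997; Tibshirani, 2014; Bak et al., 2021). Whether $M_0$ is a better bound than $2M_0$ is therefore in general a question about constants. Oracle inequalities and risk bounds for cross-validation (van der Laan et al., 2004; Chaudhuri and Chatterjee, 2023) control the loss of the selected fit without locating the selected bound. Its location does matter. Guntuboyina et al. (2020) obtain nearly parametric rates for constrained trend filtering of splines when the bound is very close to the true variation. The HAL theory of Cai and van der Laan (2020) admits data-dependent bounds that exceed the true norm with probability tending to one.

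Exact constants for a global loss are known for monotone estimators when the truth is smooth and its derivative is bounded away from zero (Groeneboom et al., 1999; Durot, 2007). For TV denoising of order zero, pointwise limit laws are known on increasing pieces (Mammen and van de Geer, 1997) and on flat pieces (Ghoshal et al., 2026). We know of no exact constant for the global loss of a variation-constrained estimator at a general truth, and of no limit theorem for $M_{cv}$.

We obtain both without a pointwise limit theory. The maximized likelihood is reduced to a sum of independent Brownian variational problems. A scaling symmetry of these problems makes the loss proportional to the maximized log-likelihood ratio when $M\ge M_0$. The likelihood increases with $M$, and hence so does the loss.

Several ideas in the proof come from elsewhere. Superadditive problems on large blocks are standard in stochastic homogenization (Dal Maso and Modica, 1986). Lifshits and Setterqvist (2015) proved a limit of this kind for the energy of the Brownian taut string, which corresponds to $k=0$ and a flat truth. Reading a loss off the value of a variational problem follows Chatterjee (2014). For $k=0$ and $M=M_0$, our factor $1/3$ corresponds to a known identity between the maximum of Brownian motion with parabolic drift and the second moment of its location (Groeneboom, 2011; Janson, 2013).

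Section 2 defines the estimator and the selector. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices, and none relies on a theorem of Hou et al. (2026).

## 2 HAL Density Estimation

### 2.1 Basic Concepts

Fix $k\ge0$ and write $(x-s)_+^k=(x-s)^kI\{s\le x\}$.

**Definition 2.1 (Finite $k$-th order SVN).** The class $\mathcal F$ consists of the functions on $[0,1]$ of the form
$$f(x)=\beta_0+\sum_{i=1}^k\beta_i\frac{x^i}{i!}+\int_{(0,1)}\frac{(x-s)_+^k}{k!}\,\nu_f(ds),$$
where $\nu_f$ is a finite signed measure. We put
$$N(f)=\sum_{i=1}^k|\beta_i|+|\nu_f|(0,1)=\sum_{i=1}^k|f^{(i)}(0)|+\mathrm{TV}(f^{(k)}).$$

The link function is $p_f=e^f/\int_0^1e^f$. The intercept cancels from $p_f$, so it is omitted from $N$. In the notation of Hou et al. (2026), $N(f)=\|f-f(0)\|^*_{v,k}$.

Except in Theorem 3.3(ii), the only assumption on the truth is that $p_0=p_{f_0}$ with $f_0\in\mathcal F$. Let $M_0=N(f_0)$. Let $a=f_0^{(k+1)}$ be the density of the absolutely continuous part of $\nu_{f_0}$. A singular part is allowed. Define the loss and the approximation error by
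$$d(f)=P_0\log(p_0/p_f),\qquad b(M)=\min_{N(f)\le M}d(f).$$
By Lemma A.1, $b(M)>0$ exactly when $M<M_0$. Throughout,
$$r_n=n^{-(2k+2)/(2k+3)},\qquad \kappa=\frac{2k+1}{2k+3}.$$

### 2.2 HAL-MLE and the Cross-Validation Selector

Let $\mathcal F_n$ consist of those $f\in\mathcal F$ for which $\nu_f$ is carried by the observations. On $\mathcal F_n$, $N$ is the $L_1$ norm of the spline coefficients. The HAL-MLE and its log-likelihood ratio are
$$f_{n,M}\in\arg\max_{f\in\mathcal F_n,\ N(f)\le M}P_n\log p_f,\qquad \ell_n(M)=P_n\log(p_{f_{n,M}}/p_0).$$

Fix $V\ge2$. Split the sample, independently of the data, into $V$ folds whose sizes differ by at most one. Let $f_M^{-v}$ be the HAL-MLE computed without fold $v$. The selector $M_{cv}$ minimizes
$$\mathrm{CV}(M)=-\frac1n\sum_{v=1}^V\ \sum_{i\in\text{fold }v}\log p_{f_M^{-v}}(X_i)$$
over a grid $\mathcal G_n$.

**Assumption 2.1 (Grid).** The set $\mathcal G_n\subset[0,\infty)$ is finite and nonrandom, $\log|\mathcal G_n|=o(n^{1/(2k+3)})$, and each open subinterval of $(0,\infty)$ meets $\mathcal G_n$ for all large $n$.

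An example is $\{j/n:0\le j\le n^2\}$. No upper bound on $M_0$ has to be known.

## 3 Theoretical Properties

### 3.1 Exact Loss of the HAL-MLE

The constants come from one variational problem for a standard Brownian motion $W$. For a bounded interval $I$, let $\mathcal C(I)$ be the set of functions $v$ with compact support in the interior of $I$ whose distributional derivative $D^{k+1}v$ is a finite signed measure. For $\alpha\in\mathbb R$, let
$$\mathcal E_\alpha(v)=|\alpha\,dt+D^{k+1}v|(I)-|\alpha||I|\ \ge0 .$$
This is the extra variation created by adding $v$ to a function whose $(k+1)$-st derivative is $\alpha$. For $0<\lambda\le\infty$, with $\infty\cdot0=0$, put
$$\omega(\alpha,\lambda)=\lim_{L\to\infty}\frac1L\,\mathbb E\sup_{v\in\mathcal C((0,L])}\Big\{\int v\,dW-\frac12\int v^2-\lambda\mathcal E_\alpha(v)\Big\}.$$
Appendix B shows that the limit exists and is finite. Define
$$Z(\lambda)=\int_0^1\omega\big(\sqrt{p_0(x)}\,a(x),\ \lambda/\sqrt{p_0(x)}\big)\,dx,$$
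$$\rho(M)=\begin{cases}\rho_0:=\kappa Z(\infty),&M\le M_0,\\ \kappa\inf_{0<\lambda<\infty}\{Z(\lambda)+\lambda(M-M_0)\},&M>M_0.\end{cases}$$

**Theorem 3.1 (Exact loss and likelihood).** For every $U<\infty$, uniformly over $0\le M\le U$,
$$d(f_{n,M})=b(M)+r_n\rho(M)+o_P\big(b(M)+r_n\big),\tag{3.1}$$
$$\ell_n(M)=-b(M)+\kappa^{-1}r_n\rho(M)+o_P\big(b(M)+r_n\big).\tag{3.2}$$
In particular, $d(f_{n,M})=\kappa\,\ell_n(M)+o_P(r_n)$ uniformly over $M_0\le M\le U$.

In a regular, correctly specified parametric model, the loss of the MLE and its in-sample gain are asymptotically equal, which is the basis of AIC. Here the factor one is replaced by $\kappa$, whatever the truth and whatever the bound $M\ge M_0$.

**Theorem 3.2 (The loss curve).** There are constants $C_k,C_k',C_k''\in(0,\infty)$, depending only on $k$, such that the following hold.

(i) The minimum of $\rho$ is
$$\rho_0=C_k\int_0^1\big\{p_0(x)\,a(x)^2\big\}^{1/(2k+3)}dx .$$
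For $k=0$ and two-sided $W$, $C_0=\frac13\mathbb E\max_{t\in\mathbb R}\{W(t)-t^2/2\}$.

(ii) The function $\rho$ is continuous. On $[M_0,\infty)$ it is concave and strictly increasing.

(iii) For $M\ge M_0$, let $\rho_1(M)=C_k'(M-M_0)^{2/(2k+3)}\big(\int p_0^{1/(2k+1)}\big)^{\kappa}$. Then
$$\max\{\rho_0,\rho_1(M)\}\le\rho(M)\le C_k''\{\rho_0+\rho_1(M)\},$$
and $\rho(M)=\rho_1(M)$ if $a=0$ almost everywhere.

The expectation in (i) was evaluated by Janson et al. (2010), and it gives $C_0\approx0.332$.

### 3.2 Consistency of the Cross-Validated Variation Norm

**Theorem 3.3 (Cross-validation finds the norm).** Let Assumption 2.1 hold.

(i) If $p_0=p_{f_0}$ with $f_0\in\mathcal F$, then
$$M_{cv}\to_PM_0,\qquad r_n^{-1}d(f_{n,M_{cv}})\to_P\rho_0,\qquad r_n^{-1}\inf_{M\ge0}d(f_{n,M})\to_P\rho_0 .$$

(ii) If $p_0$ is any density with support $[0,1]$ that is not of this form, then $M_{cv}\to_P\infty$.

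The loss in (i) is that of the estimator refitted on the full sample. It is $o_P(r_n)$ if and only if $f_0^{(k+1)}=0$ almost everywhere. In contrast, every fixed $M>M_0$ gives a loss of exact order $r_n$, for every truth.

**Example 3.1 (Truncated normal).** Hou et al. (2026) simulate from $f_0(x)=-50(x-\frac12)^2$. For $k=0,1,2$ the selector converges to $25$, $150$ and $150$, respectively. For $k=1$, $n^{4/5}d(f_{n,M_{cv}})$ converges to $100^{2/5}C_1\int p_0^{1/5}$. For $k=2$, the loss is $o_P(n^{-6/7})$.

**Example 3.2 (Step function).** Their step density has two levels in the ratio $2:1$. For $k=0$, $M_{cv}\to_P\log2$ and the loss is $o_P(n^{-2/3})$. For $k\ge1$, $M_{cv}\to_P\infty$.

### 3.3 Undersmoothing and Shape Constraints

HAL is often undersmoothed by raising the bound above $M_{cv}$. The cost in density estimation can be read from the training likelihood.

**Corollary 3.1 (Price of undersmoothing).** In the setting of Theorem 3.3(i), let $M'\ge M_{cv}$ be any data-dependent bound with $M'=O_P(1)$. Then
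$$d(f_{n,M'})-d(f_{n,M_{cv}})=\frac{2k+1}{2k+3}\,P_n\log\frac{p_{f_{n,M'}}}{p_{f_{n,M_{cv}}}}+o_P(r_n).$$
If $M'=cM_{cv}$ with $c>1$ and $M_0>0$, then $r_n^{-1}d(f_{n,M'})\to_P\rho(cM_0)>\rho_0$.

Cross-validation also matches an estimator that is told the shape of the truth. The condition $\nu_{f_0}\le0$ says that $p_0$ is decreasing when $k=0$, and log-concave when $k=1$.

**Corollary 3.2 (Shape oracle).** Suppose $\nu_{f_0}\le0$ and $M_0\le U<\infty$. Let $\check f_n$ maximize the likelihood over $\{f\in\mathcal F_n:N(f)\le U,\ \nu_f\le0\}$. Then $r_n^{-1}d(\check f_n)\to_P\rho_0$.

## 4 Discussion

The cross-validated bound of the univariate HAL-MLE is a consistent estimator of the SVN, finite or infinite, and the first-order loss is determined along the constraint path.

The results hold for each fixed truth. Consistency of $M_{cv}$ cannot be uniform, because a small rapid oscillation changes the norm by a fixed amount while barely changing the distribution; see Donoho (1988) on functionals of this kind. We give no rate for $M_{cv}-M_0$ and do not determine its sign. For $k\ge1$ the constant $C_k$ is characterized but not evaluated. The proof is one-dimensional, and we leave the multivariate question open.

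## Appendix A: Notation and Preliminary Lemmas

### A.1 Notation

Put $m=k+1$ and $T=n^{1/(2k+3)}$, so that $r_n=T^{-2m}$ and $nr_n=T$. Put $\Lambda=\rho/\kappa$. Derivatives of order $k$ are taken right-continuous, and $\mu^\pm$ are the Jordan parts of a measure $\mu$. For a continuous path $Y$ and a compactly supported $v$ of bounded variation, $\int v\,dY$ means $-\int Y\,dv$. We write
$$Q(u;A)=\int_Au^2\,dt+|D^mu|(A).$$
Constants $c,C$ may depend on $k$, on $f_0$, and on parameters declared fixed. Since $\mathrm{TV}(f)\le N(f)$, we always have $|\log p_f|\le N(f)$.

### A.2 Compactness and Knot Placement

**Lemma A.1.** A sequence with $f_i(0)=0$ and $N(f_i)$ bounded has a subsequence that converges boundedly and almost everywhere to some $f\in\mathcal F$ with $N(f)\le\liminf N(f_i)$. Consequently, $p_{f_i}\to p_0$ in $L^1$ implies $\liminf N(f_i)\ge M_0$. The minimum $b(M)$ is attained, is positive exactly for $M<M_0$, and is continuous in $M$.

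*Proof.* Pass to a subsequence along which $N(f_i)$ tends to its lower limit, the polynomial coefficients converge, and $\nu_{f_i}^\pm$ converge weakly on $[0,1]$. The functions then converge outside a countable set. An atom of the limit measure at $0$ can be absorbed in $\beta_k$, and an atom at $1$ can be dropped. Neither operation increases the norm. This gives all the claims except continuity. Continuity follows by multiplying a minimizer by a constant, since $|d(f)-d(f')|\le2N(f-f')$. ∎

**Lemma A.2.** Let $\Delta_n$ be the largest of the $n+1$ spacings of the sample in $[0,1]$. For each $f\in\mathcal F$ there is $\tilde f\in\mathcal F_n$ with $N(\tilde f)\le N(f)$ such that each of
$$\|\tilde f-f\|_1,\qquad\max_i|\tilde f(X_i)-f(X_i)|,\qquad\|\tilde f\|_\infty-\|f\|_\infty$$
is at most $N(f)\Delta_n$. If $\nu_f\le0$, then $\nu_{\tilde f}\le0$.

*Proof.* Move the mass of $\nu_f$ at $s$ to the smallest observation that is at least $s$, and discard it if there is none. For $k\ge1$, each basis function changes by at most $\Delta_n$ in supremum norm. For $k=0$, it changes by at most $\Delta_n$ in $L^1$ and does not change at the observations, and every value of $\tilde f$ is a value of $f$. ∎

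Since $p_0$ is bounded below, $\Delta_n=O_P(\log n/n)=o_P(r_n)$. For $\theta>0$ define
$$\Lambda_n(\theta,M)=r_n^{-1}\sup_{f\in\mathcal F,\ N(f)\le M}\big\{(P_n-P_0)(f-f_0)-\theta\,d(f)\big\}.$$
This is concave and nondecreasing in $M$. At $\theta=1$ the expression in braces is $P_n\log(p_f/p_0)$, so Lemma A.2 gives
$$\sup_{M\le U}\big|r_n^{-1}\ell_n(M)-\Lambda_n(1,M)\big|\to_P0.\tag{A.1}$$

### A.3 A Bound on the Noise

Call an interval with length in $[1,2]$ a *cell*. Subtracting a Taylor polynomial and using the equivalence of norms on polynomials gives, on any cell $J$,
$$\sum_{i=0}^k\sup_J|u^{(i)}|+\mathrm{TV}(u;J)\le C\big\{\|u\|_{L^2(J)}+|D^mu|(J)\big\}\le C\{1+Q(u;J)\}.\tag{A.2}$$

**Lemma A.3.** Let $Y$ be a continuous centered Gaussian process with independent increments and variance rate at most $\bar p$. For each $\tau>0$ and each cell $J$, there is a random variable $\xi_J(\tau)\ge0$ with $\mathbb E\xi_J(\tau)^2\le C(\tau,\bar p)$ such that, for all $u$ and all intervals $J'\subset J$,
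$$\Big|\int_{J'}u\,dY\Big|\le\tau Q(u;J)+\xi_J(\tau).$$

*Proof.* By Kolmogorov's criterion, the $\frac13$-Hölder constant $\Theta$ of $Y$ on $J$ has bounded moments of every order. The linear interpolant $Y_l$ of $Y$ on $l$ equal pieces satisfies $|Y-Y_l|\le C\Theta l^{-1/3}$ and $|Y_l'|\le C\Theta l^{2/3}$. Integrate by parts against $Y-Y_l$ and use (A.2) to get
$$\Big|\int_{J'}u\,dY\Big|\le C\Theta l^{-1/3}|D^mu|(J)+C\Theta l^{2/3}\|u\|_{L^2(J)}.$$
Take $l=1+\lceil(C\Theta/\tau)^3\rceil$ and use $xy\le\tau x^2+y^2/\tau$. ∎

### A.4 Rescaling

The *rescaling* of $g\in\mathcal F$ is $u(t)=T^mg(t/T)$ on $[0,T]$. Let $\mu_0$ be $T$ times the image of $\nu_{f_0}$ under $x\mapsto Tx$. With $\mu=\mu_0+D^mu$, we have $|\nu_{f_0+g}|(0,1)=T^{-1}|\mu|(0,T)$. Define
$$\psi_T(z)=T^{2m}\big(e^{z/T^m}-1-z/T^m\big),\qquad R(u;A)=\int_A\psi_T(u(t))\,p_0(t/T)\,dt .$$
We omit $A$ from $Q$ and $R$ when it is the whole interval. We have $\psi_T\ge0$, and $\psi_T(z)=(1+o(1))z^2/2$ when $z=o(T^m)$. Moreover,
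$$n\,d(f_0+g)=n(\log P_0e^g-P_0g)\le R(u),\tag{A.3}$$
with equality if $P_0e^g=1$.

Let $F_n$ and $F_0$ be the empirical and true distribution functions. By Komlós et al. (1975), on a suitable probability space there are Brownian motions $W_n$ with
$$\sup_x\big|n(F_n-F_0)(x)-\sqrt n\,\{W_n(F_0(x))-F_0(x)W_n(1)\}\big|=O_P(\log n).$$
The process $Y(t)=\sqrt T\,W_n(F_0(t/T))$ has independent increments and variance rate $p_0(t/T)$. Integration by parts, together with $\sqrt n|P_0g|\le C\|u\|_2$, gives
$$\Big|n(P_n-P_0)g-\int_0^Tu\,dY\Big|\le O_P(\log n)N(g)+O_P(1)\|u\|_2,\tag{A.4}$$
where the $O_P$ factors do not depend on $g$.

Let $u_f$ be the rescaling of $\log(p_f/p_0)$. If $N(f)\le U$, this log-ratio is bounded, and equality in (A.3) gives
$$Q(u_f)\le C\{n\,d(f)+T\}.\tag{A.5}$$
Partition $(0,T]$ into the cells $(i-1,i]$, extending the last one to $T$. Summing Lemma A.3 over these cells and using (A.4) and (A.5) gives, for every $\tau>0$,
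$$\sup_{N(f)\le U}\big\{|(P_n-P_0)(f-f_0)|-\tau d(f)\big\}\le O_P(r_n).\tag{A.6}$$

## Appendix B: Analysis of the Brownian Variational Problem

For $Y$ as in Lemma A.3, $q>0$ and $|I|\ge1$, let
$$\Phi_I(q,\alpha,\lambda)=\sup_{v\in\mathcal C(I)}\Big\{\int v\,dY-\frac q2\int v^2-\lambda\mathcal E_\alpha(v)\Big\}\ \ge0.$$
This is a supremum of continuous affine functions on a separable space of paths. It can therefore be taken over a countable family, and near-maximizers can be chosen measurably.

Since $D^mv(I)=0$, for $\alpha\ge0$ we have $\mathcal E_\alpha(v)=2(\alpha\,dt+D^mv)^-(I)$. This is nonincreasing in $\alpha$ and jointly convex in $(\alpha,v)$. Also $\mathcal E_{-\alpha}(-v)=\mathcal E_\alpha(v)$.

**An a priori bound.** Let $c=\min(q/2,\lambda)$. Since $|D^mv|(I)\le\mathcal E_\alpha(v)+2|\alpha||I|$, Lemma A.3 bounds the objective by
$$\sum_J\xi_J(c/2)+2c|\alpha||I|-\frac c2Q(v;I),\tag{B.1}$$
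where the cells $J$ partition $I$. Hence there is a random variable $\Xi_I$ such that
$$\Phi_I\le\Xi_I,\quad\text{and}\quad Q(v;I)\le\Xi_I\ \text{ whenever the objective at $v$ is nonnegative.}\tag{B.2}$$
For fixed $|I|$ and $\lambda$, $\mathbb E\Xi_I^2$ is bounded as long as $\bar p$, $q$, $1/q$ and $|\alpha|$ are bounded.

**The limit.** Let $\phi_L(p,q,\alpha,\lambda)=L^{-1}\mathbb E\Phi_{(0,L]}(q,\alpha,\lambda)$ for $Y=\sqrt p\,W$. Competitors on adjacent intervals can be added, so $L\phi_L$ is superadditive in $L$. It is nonnegative, and it is $O(L)$ by (B.1). By Fekete's lemma,
$$\phi:=\lim_{L\to\infty}\phi_L=\sup_{L\ge1}\phi_L<\infty .$$
In particular, $\omega(\alpha,\lambda)=\phi(1,1,\alpha,\lambda)$ exists.

Both $\phi_L$ and $\phi$ are even in $\alpha$, concave in $\alpha\ge0$, and convex in $(\sqrt p,q)$. A finite concave-convex function on a product of open convex sets is continuous (Rockafellar, 1970, Theorem 35.1). They are therefore continuous in $(p,q,\alpha)$ where $\alpha\ne0$. For $\lambda<\infty$ they are $2\lambda$-Lipschitz in $\alpha$, and so continuous at $\alpha=0$ as well.

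By Jensen's inequality, adding independent centered noise to $Y$ increases $\mathbb E\Phi_I$. If $|I|=L$ and the variance rate of $Y$ on $I$ lies in $[p^-,p^+]$, it follows that
$$L\phi_L(p^-,q,\alpha,\lambda)\le\mathbb E\Phi_I(q,\alpha,\lambda)\le L\phi(p^+,q,\alpha,\lambda).\tag{B.3}$$

**Lemma B.1 (Scaling).** There are $c_k,c_k'\in(0,\infty)$ such that
$$\phi(p,\theta p,\alpha,\lambda)=\theta^{-\kappa}\,\omega(\sqrt p\,\alpha,\ \theta^\kappa\lambda/\sqrt p),\tag{B.4}$$
$$\omega(\alpha,\infty)=c_k|\alpha|^{1-\kappa},\qquad\omega(0,\lambda)=c_k'\lambda^{-2/(2k+1)},\tag{B.5}$$
$$\max\{\omega(\alpha,\infty),\omega(0,\lambda)\}\le\omega(\alpha,\lambda)\le\omega(1,1)\max\{|\alpha|^{1-\kappa},\lambda^{-2/(2k+1)}\}.\tag{B.6}$$

*Proof.* For $s>0$, substitute $v(t)=Aw(t/s)$ with $A=\sqrt p/(q\sqrt s)$. By Brownian scaling, the first two terms of the objective become $(p/q)\{\int w\,dW-\frac12\int w^2\}$. Also $\mathcal E_\alpha(v)=As^{1-m}\mathcal E_{\alpha s^m/A}(w)$. Hence
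$$\phi(p,q,\alpha,\lambda)=\frac p{qs}\,\omega\Big(\frac{\alpha q\,s^{m+1/2}}{\sqrt p},\ \frac{\lambda\,s^{1/2-m}}{\sqrt p}\Big).$$
Taking $q=\theta p$ and $s=\theta^{\kappa-1}$ gives (B.4).

Now take $p=q=1$. Choosing $s$ to normalize one argument gives (B.5). The function $\omega$ is nondecreasing in $|\alpha|$ and nonincreasing in $\lambda$, which gives the lower bound in (B.6). The upper bound follows from the same monotonicity, with $1/s$ equal to the maximum displayed there.

For positivity, test with $\pm\delta v$, where $v$ is a smooth bump with $|v^{(m)}|\le1$. This gives $\omega(1,\infty)\ge c\delta-C\delta^2$ and $\omega(0,\lambda)\ge c\delta-C\delta^2-C\lambda\delta$. Both are positive for small $\delta$ and $\lambda$. ∎

**Lemma B.2.** $c_0=\mathbb E\max_{t\in\mathbb R}\{W(t)-t^2/2\}$.

*Proof.* For $k=0$, $\mathcal E_1(v)=0$ means that $t+v(t)$ is nondecreasing. Let $s$ be its generalized inverse on $(0,L)$. Then $\int v\,dW=\int_0^L\{W(y)-W(s(y))\}dy$. Integrating $|y-t|$ over the region between the graph of $t+v(t)$ and the diagonal, in both orders, gives $\int v^2=\int_0^L(s(y)-y)^2dy$. The objective is thus
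$$\int_0^L\big\{W(y)-W(s(y))-\tfrac12(s(y)-y)^2\big\}\,dy .$$
The largest pointwise maximizer $s^*(y)\in[0,L]$ is nondecreasing in $y$. It is approximated by admissible inverses: clip $s^*$ to $[\delta,L-\delta]$ on that interval, use the identity outside it, and let $\delta\to0$. Therefore
$$\phi_L(1,1,1,\infty)=\frac1L\int_0^L\mathbb E\max_{-y\le t\le L-y}\{W(t)-t^2/2\}\,dy.$$
Let $L\to\infty$. ∎

## Appendix C: The Limit of the Maximized Likelihood

**Proposition C.1.** Fix $\theta>0$.

(a) If $M>M_0$, then $\Lambda_n(\theta,M)\to_P\theta^{-\kappa}\Lambda(M)$.

(b) If $M_n\to M_0$ is nonrandom and $b(M_n)=O(r_n)$, then $\Lambda_n(\theta,M_n)+\theta b(M_n)/r_n\to_P\theta^{-\kappa}Z(\infty)$.

### C.1 Outline and Setup

For the upper bounds, we cut an arbitrary competitor into competitors for the problems $\Phi_I$. For the lower bounds, we assemble near-maximizers of those problems. Case (b) has no spare variation, so it also requires a way to alter a function on a block without increasing its norm at all.

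In case (a) put $M_n=M$, and in case (b) put $M=M_0$. By (A.6), functions with $d(f)>Br_n$ contribute at most $O_P(1)-\theta B/2$ to $\Lambda_n$, where the $O_P(1)$ term does not depend on $B$. For the upper bounds it is therefore enough to treat
$$\mathcal A_n=\{f:N(f)\le M_n,\ d(f)\le Br_n\}$$
for each large fixed $B$. We take $Br_n\ge b(M_n)$.

For $f\in\mathcal A_n$, write $u=u_f$ and $\mu=\mu_0+D^mu$. Then $Q(u)\le CT$ by (A.5). By (A.3) and (A.4), the contribution of $f$ to $T\Lambda_n$ is, uniformly up to $o_P(T)$,
$$\mathcal J(u):=\int_0^Tu\,dY-\theta R(u).$$

We use a large integer $L$ and a number $\eta\in(0,\frac1{10})$. Limits are taken in the order $n\to\infty$, $L\to\infty$, $\eta\to0$. The symbols $o$, $O$, $o_P$ and $O_P$ refer to the first limit and are uniform in $f$ and in the block index. Constants $C$ do not depend on $L$ or $\eta$, and constants $C_\eta$ do not depend on $L$.

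A random variable $\zeta\ge0$ that does not depend on $f$ is *negligible* if
$$\lim_{\eta\to0}\limsup_{L\to\infty}\limsup_{n\to\infty}P(\zeta>\varepsilon T)=0\quad\text{for every }\varepsilon>0.$$
We write $A\preceq A'$ if $A\le A'+\zeta$ with $\zeta$ negligible. For example, $C_\eta T/L$ is negligible.

### C.2 Blocks, Cores and Tails

The *blocks* are $I_j=(jL,(j+1)L]$ for $0\le j<\lfloor T/L\rfloor$. Put $a_j=\mu_0(I_j)/L$, so that $\sum_jL|a_j|\le M_0T$. Let $p_j^-$ and $p_j^+$ be the infimum and supremum of $p_0(\cdot/T)$ on $I_j$.

By Lebesgue's differentiation theorem for measures and the almost everywhere continuity of $p_0$, for almost every $x$ the block containing $Tx$ satisfies
$$a_j\to a(x),\qquad p_j^\pm\to p_0(x),\qquad|\mu_0-a_j\,dt|(I_j)\to0.\tag{C.1}$$
Hence there is $\delta_n\to0$ such that $|\mu_0-a_jdt|(I_j)\le\delta_n$ for all but $o(T)$ blocks. A block is *regular* if this inequality holds and $|a_j|\le1/\eta$.

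The variation that cancels within a block is
$$e_j=|\mu|(I_j)-|\mu(I_j)|=2\min\{\mu^+(I_j),\mu^-(I_j)\}.$$

**Lemma C.1.** Uniformly over $\mathcal A_n$, $\sum_je_j\le(M-M_0)T+o(T)$.

*Proof.* Obtain $\bar f$ from $f$ by moving all the mass of $\nu_f$ in each $I_j/T$ to the midpoint of that interval. Then $N(\bar f)=N(f)-T^{-1}\sum_je_j$ and $\|\bar f-f\|_1\le M_nL/T$. Along any sequence of functions $f\in\mathcal A_n$, Pinsker's inequality thus gives $p_{\bar f}\to p_0$ in $L^1$. By Lemma A.1, $\liminf N(\bar f)\ge M_0$. ∎

In case (b), enlarge $\delta_n\to0$ so that $\sum_je_j\le\delta_n^2T$ on $\mathcal A_n$. A block is *good* for $f$ if it is regular, $Q(u;I_j)\le L/\eta$ and, in case (b), $e_j\le\delta_n$. The other blocks have total length at most $C\eta T+o(T)$. On a good block, $|u|\le CL/\eta$ by (A.2), so $\psi_T(u)=u^2/2+o(1)$ there.

In a good block, consider the points at distance between $\eta L$ and $2\eta L$ from the left end. For large $L$ this zone contains at least $\eta L/2$ cells, and one of them has $Q(u;J)\le2/\eta^2$. By (A.2) we can choose a point $s_j$ in this cell, not an atom of $\mu$ or $\mu_0$, with
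$$\max_{i\le k}|u^{(i)}(s_j)|\le K:=C\eta^{-2}.$$
Choose $t_j$ near the right end in the same way. The *core* of the block is $G_j=(s_j,t_j]$. Its length is at least $L/2$. Since $D^mu(G_j)=u^{(k)}(t_j)-u^{(k)}(s_j)$,
$$\big|\mu(G_j)-a_j|G_j|\big|\le2K+1.\tag{C.2}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one near zero and has support in $(-1,1)$. The *tail* of a function $w$ at $s$ is
$$H_s^w(t)=\chi\Big(\frac{t-s}h\Big)\sum_{i=0}^kw^{(i)}(s)\frac{(t-s)^i}{i!}.$$
If $\max_{i\le k}|w^{(i)}(s)|\le K+1$ and $h\ge1$, its $m$-th derivative is bounded by $C(K+1)/h$. Fix $h=h(\eta)\ge1$ so that this bound is at most $\eta$. Such a tail has $Q(H_s^w;\mathbb R)\le C_\eta$. From now on, $\eta L>h+4K+4$.

### C.3 Cutting and Grafting

**Lemma C.2 (Cutting).** For each $f\in\mathcal A_n$ there are functions $v_j\in\mathcal C(I_j)$, one for each good block, such that
$$\int_0^Tu\,dY\preceq\sum_{j\text{ good}}\int v_j\,dY,\qquad\frac{p_j^-}2\int v_j^2\le R(u;G_j)+C_\eta.\tag{C.3}$$
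In case (a), $\mathcal E_{a_j}(v_j)\le e_j+C_\eta$. In case (b), $\mathcal E_\alpha(v_j)=0$ for one of the values $\alpha=\pm(|a_j|+\eta)$, and this value can be taken to have the sign of $a_j$ if $|a_j|\ge\eta$.

*Proof.* In case (a), let $w=u$ on $I_j$. In case (b), one of $\mu^\pm(I_j)$ is at most $\delta_n$. By symmetry, suppose it is $\mu^-(I_j)$. Then (C.2) rules out $a_j\le-\eta$. Let $w-u$ be the $m$-fold integral, starting at $jL$, of the measure $\mu^-+\mu_0-a_jdt$, whose variation on $I_j$ is at most $2\delta_n$. Then $a_jdt+D^mw=\mu^+$ on $I_j$. The function $w-u$, its first $k$ derivatives and its total variation are all $o(1)$ on $I_j$.

In both cases, let $v_j$ equal $w$ on $G_j$, $H_{s_j}^w$ to the left of $G_j$, and $H_{t_j}^w$ to the right. Derivatives up to order $k$ match at $s_j$ and $t_j$. So $D^mv_j=D^mw$ on $G_j$, while outside $G_j$ it has a density that is bounded by $\eta$ and supported on a set of length at most $2h$. This proves the second part of (C.3) and the claim for case (b).

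In case (a), we have $|\mu|(G_j)\le|\mu(G_j)|+e_j$, so (C.2) gives
$$\mathcal E_{a_j}(v_j)\le|\mu|(G_j)+\delta_n-|a_j||G_j|+2h\eta\le e_j+C_\eta .$$

It remains to compare the noise terms. There are three contributions.

*Outside the good cores.* This set meets at most $C\eta T+o(T)$ cells, each in an interval. By Lemma A.3 and the Cauchy–Schwarz inequality, the integral of $u\,dY$ over it is at most
$$C\tau T+\{C\eta T+o(T)\}^{1/2}\Big(\sum_J\xi_J(\tau)^2\Big)^{1/2},$$
where the sum is over all cells. That sum has mean at most $C(\tau)T$, so the infimum of the bound over $\tau\in\{1,\frac12,\frac13,\dots\}$ is negligible.

*The tails.* These meet at most $C_\eta T/L$ cells. Their contribution is at most $C_\eta T/L+(C_\eta T/L)^{1/2}(\sum_J\xi_J(1)^2)^{1/2}$, which is negligible.

*The differences $w-u$.* Integration by parts bounds their contribution by $o(1)\sum_j\operatorname{osc}_{I_j}Y=o_P(T)$. ∎

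Let $S$ be the set of good blocks with $|a_j|\ge\eta$. Let $I_j'$ be $I_j$ with a piece of length $3\eta L$ removed from each end.

**Lemma C.3 (Grafting).** For each $f\in\mathcal A_n$ there is a function $u^\circ$, determined by $f$, such that $\|u^\circ\|_2^2=O(T)$, $u^\circ=o(1)$ on $\bigcup_{j\in S}I_j'$, and
$$R(u^\circ)\preceq R(u)-\sum_{j\in S}R(u;G_j).\tag{C.4}$$
Moreover, for any $v_j\in\mathcal C(I_j')$ with $\mathcal E_{a_j}(v_j)=0$, $j\in S$, the function $u^\circ+\sum_{j\in S}v_j$ is the rescaling of some $g$ with $N(f_0+g)\le N(f)$.

*Proof.* For $j\in S$, let $z$ be the $m$-fold integral of $a_jdt-\mu_0$, starting at $jL$. It is $o(1)$ on $I_j$, together with its first $k$ derivatives. Put
$$u^\circ=z+H_{s_j}^{u-z}+H_{t_j}^{u-z}\quad\text{on }G_j,$$
and put $u^\circ=u$ outside these cores. The two tails have disjoint supports and vanish on $I_j'$. Both $R(u^\circ;G_j)$ and $\int_{G_j}(u^\circ)^2$ are at most $C_\eta$. This proves the first three claims.

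Let $u'=u^\circ+\sum_Sv_j$ and $\mu'=\mu_0+D^mu'$. The derivatives of $u'$ and $u$ up to order $k$ agree at $s_j$ and $t_j$. Hence $\mu'=\mu$ outside the modified cores, and $\mu'(G_j)=\mu(G_j)$.

On $I_j'$ we have $\mu'=a_jdt+D^mv_j$. On the rest of $G_j$, $\mu'$ has a density within $\eta$ of $a_j$. So $\mu'$ has the sign of $a_j$ throughout $G_j$, and
$$|\mu'|(G_j)=|\mu(G_j)|\le|\mu|(G_j).$$
The coefficients $\beta_1,\dots,\beta_k$ are unchanged, because $u'=u$ near zero. ∎

### C.4 Proof of Proposition C.1

In every sum of variables $\Phi$ below, the set of blocks and the parameters are nonrandom. Terms from different blocks are independent and have bounded second moments by (B.2). Each sum therefore equals its mean plus $O_P(\sqrt T)$. Write $Z_\theta(\lambda)=\theta^{-\kappa}Z(\theta^\kappa\lambda)$. By (B.4),
$$Z_\theta(\lambda)=\int_0^1\phi(p_0,\theta p_0,a,\lambda)\,dx,$$
and $\inf_{0<\lambda<\infty}\{Z_\theta(\lambda)+\lambda(M-M_0)\}=\theta^{-\kappa}\Lambda(M)$ for $M>M_0$.

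**Upper bound in (a).** Fix $\lambda<\infty$. Lemmas C.1 and C.2, with $\Phi\ge0$, give
$$\mathcal J(u)\preceq\sum_{j\text{ regular}}\Phi_{I_j}(\theta p_j^-,a_j,\lambda)+\lambda(M-M_0)T .$$
By (B.3), the sum has mean at most $\sum_{j\text{ regular}}L\phi(p_j^+,\theta p_j^-,a_j,\lambda)$. These values of $\phi$ are bounded. By (C.1), continuity of $\phi$ and the reverse Fatou lemma, the mean is at most $TZ_\theta(\lambda)+o(T)$. Minimizing over $\lambda$ gives the bound.

**Lower bound in (a).** Fix $\lambda<\infty$. On each regular block, choose $v_j$ whose objective is nonnegative and within $1/n$ of $\Phi_{I_j}(\theta p_j^+,a_j,\lambda)$. Let $v=\sum_jv_j$. By (B.2), (A.2) and $\max_j\Xi_{I_j}^2\le\sum_j\Xi_{I_j}^2$,
$$Q(v)=O_P(T),\qquad\|v\|_\infty=O_P(\sqrt T)=o_P(T^m).\tag{C.5}$$
Hence $R(v)\le\sum_j\frac12p_j^+\int v_j^2+o_P(T)$.

Let $e=\delta_n+T^{-1}\sum_j\mathcal E_{a_j}(v_j)$. Since $|a_j|L\le|\mu_0|(I_j)$, the function $v$ is the rescaling of some $g$ with $N(f_0+g)\le M_0+e$. By (A.3) and (A.4),
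$$\Lambda_n(\theta,M_0+e)\ge T^{-1}\sum_{j\text{ regular}}\Phi_{I_j}(\theta p_j^+,a_j,\lambda)+\lambda e-o_P(1).$$
Apply (B.3), (C.1), continuity of $\phi_L$, and Fatou's lemma in each of the three limits. The mean of the first term on the right then has lower limit at least $Z_\theta(\lambda)$. So for all $\lambda,\varepsilon>0$ there is a random $e_\lambda\ge0$ such that, with probability tending to one,
$$\Lambda_n(\theta,M_0+e_\lambda)\ge Z_\theta(\lambda)+\lambda e_\lambda-\varepsilon.\tag{C.6}$$

Let $\lambda_n\ge0$ be the right derivative of $\Lambda_n(\theta,\cdot)$ at $M$. Since $\Lambda_n(\theta,M_0)\ge0$, concavity gives $\lambda_n\le\Lambda_n(\theta,M)/(M-M_0)=O_P(1)$. Let $\lambda$ be the smallest multiple of $\varepsilon$ exceeding $\lambda_n$. By tightness and a finite union bound, (C.6) holds for this random $\lambda$ with probability tending to one. On that event,
$$\begin{aligned}\Lambda_n(\theta,M)&\ge\Lambda_n(\theta,M_0+e_\lambda)-\lambda_n(M_0+e_\lambda-M)\\&\ge Z_\theta(\lambda)+\lambda_n(M-M_0)-\varepsilon\\&\ge\theta^{-\kappa}\Lambda(M)-\varepsilon(1+M-M_0).\end{aligned}$$

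**Upper bound in (b).** Lemma C.3 with all $v_j=0$, together with (A.3), shows that $nb(M_n)\le R(u^\circ)$. Thus (C.4) gives
$$nb(M_n)+\sum_{j\in S}R(u;G_j)\preceq R(u).$$
Now take the functions $v_j$ of Lemma C.2 and put $\tau=\eta^{(1-\kappa)/2}$. By (C.3), $\tau\sum_{j\text{ good}}\int v_j^2\le C\tau T+C_\eta T/L$, which is negligible. We may therefore subtract $\frac\tau2\int v_j^2$ on each good block outside $S$. With $\alpha_j=\operatorname{sign}(a_j)(|a_j|+\eta)$, this gives
$$\mathcal J(u)+\theta nb(M_n)\preceq\sum_{j\text{ regular},\ |a_j|\ge\eta}\Phi_{I_j}(\theta p_j^-,\alpha_j,\infty)+\sum_j\sum_\pm\Phi_{I_j}(\tau,\pm2\eta,\infty).$$
By Lemma B.1,
$$\phi(p,q,\alpha,\infty)=c_k(p/q)^\kappa(\sqrt p\,|\alpha|)^{1-\kappa}.\tag{C.7}$$
The second sum has mean at most $C\tau^{-\kappa}\eta^{1-\kappa}T\le C\tau T$, so it is negligible. As in case (a), the first has mean at most
$$T\theta^{-\kappa}c_k\int_0^1\{\sqrt{p_0}\,(|a|+\eta)\}^{1-\kappa}dx+o(T).$$
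Letting $\eta\to0$ gives the bound.

**Lower bound in (b).** Apply Lemma C.3 to a function $f$ attaining $b(M_n)$. Then $S$ and $u^\circ$ are nonrandom, $R(u^\circ)\preceq nb(M_n)$, and $\int u^\circ dY=O_P(\sqrt T)$.

For $j\in S$, choose $v_j$ whose objective is nonnegative and within $1/n$ of $\Phi_{I_j'}(\theta p_j^+,a_j,\infty)$. Their sum satisfies (C.5). Since $u^\circ=o(1)$ on these intervals,
$$R\Big(u^\circ+\sum_Sv_j\Big)\le R(u^\circ)+\sum_S\frac{p_j^+}2\int v_j^2+o_P(T).$$
By Lemma C.3 this competitor respects the bound $M_n$. So (A.3), (A.4) and (B.3) give, with $L'=(1-6\eta)L$,
$$\sum_{j\in S}L'\phi_{L'}(p_j^-,\theta p_j^+,a_j,\infty)\preceq T\Lambda_n(\theta,M_n)+\theta nb(M_n).$$
By (C.7) and Hölder's inequality, extending the sum to all blocks adds at most
$$C\sum_{j\notin S}L|a_j|^{1-\kappa}\le C\eta^{1-\kappa}T+C(M_0T)^{1-\kappa}\{C\eta T+o(T)\}^\kappa,$$
which is negligible. By (C.1), continuity of $\phi_{L'}$ and Fatou's lemma on $\{a\ne0\}$, the extended sum divided by $T$ has iterated lower limit at least $\theta^{-\kappa}Z(\infty)$. ∎

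## Appendix D: Proof of the Exact Loss

### D.1 Proof of Theorem 3.2

Part (i) follows from (B.5) and Lemma B.2, with $C_k=\kappa c_k$.

For (iii), integrate (B.5) and (B.6) at the arguments $(\sqrt{p_0}\,a,\lambda/\sqrt{p_0})$. Then use the fact that $\inf_{\lambda>0}\{A\lambda^{-2/(2k+1)}+\lambda e\}$ equals $A^\kappa e^{1-\kappa}$ times a positive constant depending only on $k$.

On $(M_0,\infty)$, $\Lambda$ is a finite-valued infimum of increasing affine functions. It is therefore concave, nondecreasing and continuous. If it were constant on an interval, it would stay constant to the right of that interval. It is unbounded by (iii), so it is strictly increasing.

It remains to prove continuity at $M_0$. By Proposition C.1(a) and a diagonal argument, there are $M_n>M_0$ with $M_n\to M_0$ and $\Lambda_n(1,M_n)-\Lambda(M_n)\to_P0$. Proposition C.1(b) then gives $\Lambda(M_0+)=Z(\infty)$. ∎

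### D.2 Proof of Theorem 3.1

We may assume $U>M_0$. Fix $B$ and let $\mathcal I_n=\{M\in[0,U]:b(M)\le Br_n\}$. This is a compact interval whose left end tends to $M_0$. For fixed $\theta$, the function
$$D_n(M)=\theta^{-\kappa}\Lambda(M)-\theta b(M)/r_n$$
is continuous, nondecreasing and uniformly bounded on $\mathcal I_n$.

For any nonrandom $M_n\in\mathcal I_n$, we have $\Lambda_n(\theta,M_n)-D_n(M_n)\to_P0$. To see this, pass to a subsequence on which $M_n$ converges. If the limit is $M_0$, use Proposition C.1(b). Otherwise use part (a), the monotonicity of $\Lambda_n$ and the continuity of $\Lambda$.

Partition $\mathcal I_n$ into a bounded number of intervals on each of which $D_n$ varies by at most $\varepsilon$. Convergence at their endpoints and the monotonicity of $\Lambda_n$ give
$$\sup_{M\in\mathcal I_n}|\Lambda_n(\theta,M)-D_n(M)|\to_P0.\tag{D.1}$$
With (A.1), this proves (3.2) on $\mathcal I_n$.

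The HAL-MLE is a competitor in the definition of $\Lambda_n(\theta,M)$, so
$$r_n\Lambda_n(\theta,M)\ge\ell_n(M)-(\theta-1)\,d(f_{n,M}).$$
By (A.1) and (D.1), it follows that, uniformly on $\mathcal I_n$,
$$(\theta-1)\,\frac{d(f_{n,M})-b(M)}{r_n}\ge(1-\theta^{-\kappa})\Lambda(M)-o_P(1).\tag{D.2}$$
Divide by $\theta-1$ and let $\theta$ tend to one from each side. Both bounds tend to $\kappa\Lambda(M)=\rho(M)$, which proves (3.1) on $\mathcal I_n$.

For the remaining $M\le U$, fix $\tau\le\frac12$. By (A.6) and (A.1),
$$-(1+\tau)b(M)-O_P(r_n)\le\ell_n(M)\le-(1-\tau)\,d(f_{n,M})+O_P(r_n),$$
with $O_P$ terms that depend on neither $M$ nor $B$. Also $d(f_{n,M})\ge b(M)>Br_n$. So the errors in (3.1) and (3.2), divided by $b(M)$, are at most $4\tau+O_P(1)/B$. Let $B\to\infty$ and then $\tau\to0$. ∎

### D.3 Proof of Corollary 3.2

Define $\Lambda_n$ and $\mathcal A_n$ using the class $\{N(f)\le U,\ \nu_f\le0\}$ in place of $\{N(f)\le M_n\}$. This class contains $f_0$, so its approximation error is zero. Every member has $e_j=0$, which replaces Lemma C.1. Grafting preserves the class, because $a_j<0$ for $j\in S$. The proof of Proposition C.1(b) therefore gives the limit $\theta^{-\kappa}Z(\infty)$. Lemma A.2 also preserves the class, so (A.1) and the argument at (D.2) apply. ∎

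## Appendix E: Proof of Consistency of Cross-Validation

### E.1 Large Bounds Overfit

**Lemma E.1.** For every $A_0>0$ there is $U<\infty$ such that, with probability tending to one,
$$\inf_{M\ge U}\|p_{f_{n,M}}-p_0\|_1^2\ge A_0r_n .$$

*Proof.* Take $A\ge1$ and $J_n=\lceil AT\rceil$. The constants in this proof do not depend on $A$ or $U$. The bumps $\chi_j(x)=\chi(2J_nx-2j+1)$, $1\le j\le J_n$, have disjoint supports. The variables $\int\chi_j(t/T)\,dY(t)$ are therefore independent centered Gaussians, with variances between $c/A$ and $C/A$. Let $\sigma_j$ be their signs and put $g=T^{-m}\sum_j\sigma_j\chi_j$.

Then $\|g\|_\infty\le\sqrt{r_n}$ and $N(g)\le CA^m$. By the law of large numbers, (A.4) and Lemma A.2, with probability tending to one there is $\tilde g\in\mathcal F_n$ with
$$\|\tilde g\|_\infty\le2\sqrt{r_n},\qquad N(\tilde g)\le CA^m,\qquad(P_n-P_0)\tilde g\ge c\sqrt A\,r_n .$$

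The function $\ell_n$ is concave and nondecreasing. For $t>0$, the function $f_{n,M}+t\tilde g$ is feasible at the bound $M+tN(\tilde g)$. Differentiating at $t=0$ and using (3.2) gives, simultaneously for all $M\ge U>M_0$,
$$(P_n-P_{f_{n,M}})\tilde g\le N(\tilde g)\,\frac{\ell_n(U)-\ell_n(M_0)}{U-M_0}\le CA^mr_n\,\frac{\Lambda(U)+o_P(1)}{U-M_0}.$$
By Theorem 3.2(iii), $\Lambda(U)/U\to0$. For large $U$, the right side is therefore at most $c\sqrt A\,r_n/2$ with probability tending to one. Then $(P_{f_{n,M}}-P_0)\tilde g\ge c\sqrt A\,r_n/2$, and so $\|p_{f_{n,M}}-p_0\|_1\ge c\sqrt{Ar_n}/4$. Choose $A$ large. ∎

### E.2 Proof of Theorem 3.3(i) and Corollary 3.1

Let $\Gamma(M)=\mathrm{CV}(M)+P_n\log p_0$, which has the same minimizers as $\mathrm{CV}$. Put $\gamma=\{V/(V-1)\}^{(2k+2)/(2k+3)}$ and $x_n=\log|\mathcal G_n|+\log n=o(nr_n)$.

*Bounded $M$.* For $N(f)\le U$, the function $g=\log(p_f/p_0)$ is bounded and $P_0g^2\le Cd(f)$. Condition on a training sample, and apply Bernstein's inequality with a union bound over $\mathcal G_n\cap[0,U]$. For each $\tau>0$, with probability tending to one, every validation average of $\log(p_0/p_{f_M^{-v}})$ is within $\tau d(f_M^{-v})+C(\tau)x_n/n$ of $d(f_M^{-v})$. Theorem 3.1, applied to the $V$ training samples, now gives
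$$\Gamma(M)=b(M)+\gamma r_n\rho(M)+o_P\big(b(M)+r_n\big)\tag{E.1}$$
uniformly on $\mathcal G_n\cap[0,U]$. There are grid points tending to $M_0$ from above, so
$$\Gamma(M_{cv})\le\gamma r_n\rho_0+o_P(r_n).\tag{E.2}$$

*Large $M$.* For any density $q$, we have $P_0\sqrt{q/p_0}\le\exp(-\|q-p_0\|_1^2/8)$. By Markov's inequality, a validation sample of size $n_v$ that is independent of $q$ satisfies
$$\sum_i\log(p_0/q)(X_i)\ge\tfrac14n_v\|q-p_0\|_1^2-2x_n$$
except with probability $e^{-x_n}$. Take a union bound over the folds and the grid, and apply Lemma E.1 to each training sample. For a large fixed $U$, with probability tending to one, $\Gamma(M)\ge(\gamma\rho_0+1)r_n$ at all grid points $M\ge U$. By (E.2), $P(M_{cv}\le U)\to1$.

*Conclusion.* Combining (E.1) and (E.2) gives
$$b(M_{cv})+\gamma r_n\{\rho(M_{cv})-\rho_0\}=o_P(r_n).\tag{E.3}$$
Both terms are nonnegative. By Lemma A.1, the first forces $M_{cv}\ge M_0-o_P(1)$. By Theorem 3.2(ii), the second forces $M_{cv}\le M_0+o_P(1)$.

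Because (3.1) is uniform, it applies at $M_{cv}$, and (E.3) gives $r_n^{-1}d(f_{n,M_{cv}})\to_P\rho_0$. The limit of the infimum over all $M$ follows from (3.1), Lemma E.1 and Pinsker's inequality.

For Corollary 3.1, note that $b(M')\le b(M_{cv})=o_P(r_n)$. Apply (3.1) and (3.2) at $M'$ and at $M_{cv}$, and use Theorem 3.2(ii). ∎

### E.3 Proof of Theorem 3.3(ii)

Let $G(M)=\max_{N(f)\le M}P_0\log p_f$. The maximum is attained by the compactness statement of Lemma A.1, and $G$ is concave and nondecreasing.

If $G$ were constant on an interval, some $f$ would maximize $P_0\log p_f$ over all of $\mathcal F$. Its score equations would give $P_0x^i=P_fx^i$ for every $i$, and hence $p_0=p_f$ almost everywhere. This is excluded, so $G$ is strictly increasing.

For $N(f)\le U$ we have $|(P_n-P_0)f|\le U\|F_n-F_0\|_\infty\to_P0$, and the same holds for each training and validation sample. The largest spacing of each training sample tends to zero, because $P_0$ has full support. Lemma A.2 therefore gives $\mathrm{CV}(M)\to_P-G(M)$ uniformly on bounded sets. For each $U$, with probability tending to one, a grid point in $(U+1,U+2)$ then has a smaller criterion than every $M\le U$. ∎
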